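# How Many Models Does It Take for Data-Dependent Constraints to Generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing Lagrange multipliers on a validation set can make $m$ data-dependent constraints generalize at a rate independent of model complexity. The resulting classifier, however, is a random mixture of $m+1$ or more models. We determine the price of using fewer. Suppose that models are described by $d$ bits, and that the test losses of the trained model do not jump as the multipliers vary, so that a single good model is certain to exist. For fixed $m$ and a small fixed tolerance, the minimax number of validation examples needed to find a good mixture of $k$ models is $O(1)$ if $k>m$, $\Theta(\log d)$ if $m/2<k\le m$, and $\Theta(d)$ if $k\le m/2$. In particular, with just two constraints, choosing one model has the same dependence on complexity as uniform convergence over the entire class. This holds even if a nearly perfect minimizer of the test Lagrangian is supplied for every choice of multipliers.

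## 1 Introduction

Fairness requirements, recall targets and limits on churn all constrain the average behavior of a classifier. They are imposed using a sample but judged on the population, so the problem of interest is

$$
\min_{\theta\in\Theta} L_0(\theta)\quad\text{s.t.}\quad L_i(\theta)\le 0\ \ \forall i\in[m],
\qquad L_i(\theta):=\mathbb E_{x\sim\mathcal D}[\ell_i(x;\theta)]. \tag{1}
$$

Cotter et al. (2018) proposed treating the Lagrange multipliers of this problem as hyperparameters: fit a model for given multipliers on a training set, and choose the multipliers on a validation set. They proved that $O(m\ln(1/\epsilon)/\epsilon^2)$ validation examples make the constraints generalize to within $\epsilon$, however complex the models are.

Hyperparameter tuning normally ends with one model, whereas their theorems end with a random mixture. The mixture can be shrunk to $m+1$ models, each of which must then be stored, served and audited. Can the same guarantee be had with fewer models, ideally with one?

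We show that it cannot. There is a familiar reason for mixing, namely that on a non-convex problem no single trained model may be good enough. We remove this reason by assuming that the test losses do not jump as the multipliers vary. A single good model then exists by Brouwer's theorem, and the only question is how much data it takes to find it. Table 1 gives the answer.

| Number of models | Validation examples | Attained by |
|---|---|---|
| $k>m$ | $O(1)$ | one pass over the data |
| $m/2<k\le m$ | $\Theta(\log d)$ | bisection along line segments |
| $k\le m/2$ | $\Theta(d)$ | uniform convergence |

*Table 1: Minimax dependence on the complexity $d=\log_2|\Theta|$, for fixed $m$ and fixed tolerance $\epsilon\le 1/(3m+3)$.*

The thresholds come from counting degrees of freedom. A mixture of $k$ models, each free to move in a $j$-dimensional set of multipliers, can balance $k(j+1)$ losses. There are $m+1$ losses, so the search must have dimension $j=\lfloor m/k\rfloor$. In dimension zero, the candidates can be listed in advance. In dimension one, bisection works, and the validation set need only be accurate on the $O(d)$ models that each bisection visits. In dimension two, we show that a sample can contain many false solutions that are indistinguishable from the true one.

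Section 3 gives definitions and states the main theorem. Section 4 presents the algorithms, and Section 5 the lower bounds. Proofs are in the appendices.

## 2 Related Work

The closest work is Cotter et al. (2018), whose two-dataset setting we adopt. It extends the two-step method of Woodworth et al. (2017) for equalized odds, and builds on the game formulations of Agarwal et al. (2018) and Cotter, Jiang and Sridharan (2019). The last of these introduced shrinking to $m+1$ models. We know of no earlier bounds that relate the number of models to the validation sample size.

Post-processing methods (Hou and Zhang, 2024; Xian and Zhao, 2024) also calibrate fairness on a second sample. There, the multipliers enter through a simple decision rule on fixed scores, so they index a family of small VC dimension. Our lower bounds show that having few multipliers is not enough by itself.

Randomization can be necessary even when the distribution is known; see Kalan et al. (2026) for a recent example. Removing it can be computationally hard (Larsen et al., 2024). The obstacle studied here is statistical. Hashing can make the predictions of a mixture deterministic (Cotter, Gupta and Narasimhan, 2019), but it retains all of the component models.

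Our lower bounds borrow from the complexity theory of fixed points. Hiding a solution at the end of a wire goes back to Hirsch et al. (1989), and Chen and Deng (2009) handled crossing wires in the plane. Gao et al. (2024) showed that finding even three colors in a high-dimensional Sperner coloring is PPAD-complete, which is a computational counterpart of our third regime. Such results do not themselves bound sample size, since one example reveals the loss of every model at once. We therefore combine wires with randomly missing coordinates, a device used in stochastic convex optimization by Shalev-Shwartz et al. (2010). We pass to higher dimensions by rounding a few coordinates at a time, in the manner of pipage rounding (Ageev and Sviridenko, 2004).

## 3 Background & Definitions

Let $\Delta^s$ be the set of probability vectors in $\mathbb R^s$. Multipliers belong to $\Lambda:=\Delta^{m+1}$, with coordinates $0,\dots,m$, where coordinate $0$ weights the objective. We write $e_0$ for the corresponding unit vector and $L=(L_0,\dots,L_m)$. An inequality between a vector and a number applies to every coordinate. Throughout, $m\ge1$, $d\ge 2$ is an integer, $0<\epsilon\le 1/3$, and
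$$\tau:=\epsilon/10 .$$

**Definition 1.** *A* problem of complexity $d$ *consists of a class $\Theta$ with $|\Theta|\le 2^d$, losses $\ell:\mathcal X\times\Theta\to[-1,1]^{m+1}$, and a* trainer $\lambda\mapsto\theta_\lambda$ *from $\Lambda$ to $\Theta$. A target $b\in[-1,1]$ is* attainable *under $\mathcal D$ if*
$$
\langle\lambda,\,L(\theta_\lambda)-be_0\rangle\le 0\qquad\text{for all }\lambda\in\Lambda. \tag{2}
$$

The trainer may be built from a training set in any way, and we condition on that set. Equation 2 says that the test Lagrangian of a trained model never exceeds the target. Appendix A derives it from the assumptions of Cotter et al. (2018), with $b$ matching the order of their optimality bound.

**Definition 2.** *The* cell *of $\theta$ is the closure of $\{\lambda:\theta_\lambda=\theta\}$. Two models are* adjacent *if their cells meet. The trainer has* no jumps *under $\mathcal D$ if $\|L(\theta)-L(\theta')\|_\infty\le\tau$ for all adjacent $\theta,\theta'$.*

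This is continuity up to rounding error. It concerns expectations only, so the losses themselves may be indicators.

### 3.1 Generalization

A *$k$-mixture* $\bar\theta$ is a distribution on at most $k$ members of $\Theta$, and $L(\bar\theta)$ is its expected loss vector. It is an *$\epsilon$-solution* if
$$
L_0(\bar\theta)\le b+\epsilon\qquad\text{and}\qquad L_i(\bar\theta)\le\epsilon\quad\forall i\in[m].
$$

**Definition 3.** *The* validation complexity $n_k(m,d,\epsilon)$ *is the least $n$ such that every problem of complexity $d$ has a procedure with the following guarantee. Whenever $b$ is attainable and the trainer has no jumps under $\mathcal D$, the procedure maps $n$ i.i.d. examples from $\mathcal D$ to a $k$-mixture that is an $\epsilon$-solution with probability at least $2/3$.*

The procedure knows the whole problem, including the trainer, but knows neither $\mathcal D$ nor $b$. It may be randomized, and its computation is unlimited.

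**Theorem 1.** *There is an absolute constant $C$, and for each $m$ there are constants $c_m,d_m>0$, such that for all $\epsilon\le 1/(3m+3)$ and $d\ge d_m$:*

1. *If $k>m$, then*
$$n_k\le \frac{C\ln(m/\epsilon)}{\epsilon^2}.$$
2. *If $m/2<k\le m$, then*
$$\frac{c_m\ln d}{\epsilon}\le n_k\le\frac{C\ln d+(C/\epsilon)^{m+1}}{\epsilon^2}.$$
3. *If $k\le m/2$, then*
$$\frac{c_m\,d}{\epsilon}\le n_k\le\frac{C(d+\ln m)}{\epsilon^2}.$$

*Proof.* The upper bounds are Theorems 2 and 3 and Proposition 1, with $\delta=1/3$. The lower bounds are Theorem 4 applied to the matrix in Equation 3. ∎

## 4 Algorithms

Each algorithm builds a shortlist $Q\subseteq\Theta$ and then chooses among mixtures of its members. Let $\hat L$ denote the validation estimate of $L$. We call $Q$ *accurate* if $\|\hat L(\theta)-L(\theta)\|_\infty\le\tau$ for every $\theta\in Q$. The final step is always the same:

> **Select$(Q,k)$:** among the $k$-mixtures on $Q$ with $\hat L_i\le9\tau$ for all $i\in[m]$, return one minimizing $\hat L_0$. If there is none, return any model.

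The shortlist must be rich enough to support a good $k$-mixture, while depending weakly enough on the validation set to remain accurate.

### 4.1 One-pass Algorithm

When $k>m$, it suffices to give each multiplier update a fresh example. This is stochastic mirror descent (Nemirovski et al., 2009), used much as by Haghtalab et al. (2022), followed by shrinking.

> **Algorithm 1.** Let $T=\lceil 2\tau^{-2}\ln(2(m+1)/\delta)\rceil$ and $\eta=\sqrt{\ln(m+1)/(2T)}$.
> 1. Set aside validation examples $x_1,\dots,x_T$, and define $\hat L$ using the others.
> 2. For each $b'\in\{1,1-\tau,1-2\tau,\dots\}\cap[-1,1]$, do the following for $t=1,\dots,T$:
>    - Let $\lambda^{(t)}_i\propto\exp\big(\eta\sum_{s<t}g^{(s)}_i\big)$.
>    - Let $\theta^{(t)}=\theta_{\lambda^{(t)}}$, and add it to $Q$.
>    - Let $g^{(t)}=\ell(x_t;\theta^{(t)})-b'e_0$.
> 3. Return Select$(Q,k)$.

**Theorem 2.** *Suppose that $b$ is attainable and $k\ge\min\{m+1,T\}$. Given $O(\epsilon^{-2}\ln(m/(\epsilon\delta)))$ validation examples, the following hold with probability at least $1-\delta$.*

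**Optimality and Feasibility:** *Algorithm 1 returns an $\epsilon$-solution.*

**Generalization:** *Its shortlist is accurate.*

*Proof.* In Appendix C.1. ∎

This theorem uses neither Definition 2 nor the finiteness of $\Theta$. Its ingredients are standard, and it reduces the linear dependence on $m$ in Cotter et al. (2018) to a logarithmic one.

### 4.2 Bisection-based Algorithm

Our second algorithm halves the number of models. Triangulate $\Lambda$ by $\lceil(m+1)\ln(2/\tau)\rceil$ rounds of barycentric subdivision. Each simplex then has diameter at most $\tau$ in the 1-norm, and the triangulation does not depend on $d$. The models at the $m+1$ vertices of some simplex would support a good mixture. We instead group the vertices in pairs, and use one model from the edge joining each pair.

For an edge $e=[u,u']$, the cells of the models $\{\theta_\lambda:\lambda\in e\}$ form a finite closed cover of a connected set. These models therefore contain a path
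$$\theta_u=\vartheta_0,\ \vartheta_1,\ \dots,\ \vartheta_M=\theta_{u'},\qquad M<2^d,$$
in which consecutive models are adjacent. Fix one such path for each edge.

The path may be far too long to validate. It turns out to be enough to find some of its members whose loss vectors link the two ends by short steps, in any order. We find them by bisecting against every possible cut of the space of loss vectors. Let $\Gamma$ be a $\tau$-net of $[-1,1]^{m+1}$ of size $\lceil1/\tau\rceil^{m+1}$. Distances between loss vectors are in the $\infty$-norm.

> **Algorithm 2.**
> 1. For each edge $e$, initialize $Q_e=\{\vartheta_0,\vartheta_M\}$.
> 2. For each edge $e$ and nonempty $U\subseteq\Gamma$, start from $(\mathrm{lo},\mathrm{hi})=(0,M)$. While $\mathrm{hi}-\mathrm{lo}>1$:
>    - Let $t=\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$, and add $\vartheta_t$ to $Q_e$.
>    - If $\operatorname{dist}(\hat L(\vartheta_t),U)\le\tau$, set $\mathrm{lo}=t$.
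>    - If $\operatorname{dist}(\hat L(\vartheta_t),U)>3\tau$, set $\mathrm{hi}=t$.
>    - If neither holds, end this bisection.
> 3. Return Select$(\bigcup_eQ_e,k)$.

**Theorem 3.** *Suppose that $b$ is attainable, the trainer has no jumps, and $k>m/2$. For an absolute constant $C$, given $\epsilon^{-2}\big(C\ln(d/\delta)+(C/\epsilon)^{m+1}\big)$ validation examples, the following hold with probability at least $1-\delta$.*

**Optimality and Feasibility:** *Algorithm 2 returns an $\epsilon$-solution.*

**Generalization:** *Its shortlist is accurate.*

*Proof.* In Appendix C.2. ∎

The early stop is what protects the validation set. A bisection never makes a close call, so it follows the route it would have taken with infinite data. That route is not random, and it visits at most $d$ models.

For still smaller $k$, we can shortlist everything.

**Proposition 1.** *If $b$ is attainable and the trainer has no jumps, then some model satisfies $L(\theta)-be_0\le2\tau$. Given $O(\epsilon^{-2}(d+\ln(m/\delta)))$ validation examples, Select$(\Theta,1)$ is an $\epsilon$-solution with probability at least $1-\delta$.*

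*Proof.* In Appendix C.3. ∎

## 5 Lower Bounds

We start from any matrix game that has no sparse good strategy. From it we build a problem in which a single good model exists, but every model that can be found behaves like a mixture of only one or two columns.

**Theorem 4.** *Let $j\in\{1,2\}$, $a\in(0,1]$ and $A\in[-1,1]^{(m+1)\times s}$. Suppose that $Ay\le0$ for some $y\in\Delta^s$, while $\max_i(Ay)_i\ge a$ for every $y\in\Delta^s$ with at most $jk$ nonzero coordinates. Then there are $c,d_0>0$, depending only on $m$, $s$ and $a$, such that for all $\epsilon\le a/3$ and $d\ge d_0$,*
$$
n_k(m,d,\epsilon)\ge
\begin{cases}
c\,\epsilon^{-1}\ln d & \text{if } j=1,\\
c\,\epsilon^{-1}d & \text{if } j=2.
\end{cases}
$$
*In the hard instances $b=0$, and the trainer uses no data yet minimizes the test Lagrangian $\langle\lambda,L(\cdot)\rangle$ over $\Theta$ to within $\tau$, for every $\lambda$.*

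*Proof.* In Appendices C.4 and C.5. ∎

To obtain Theorem 1, take $s=m+1$ and
$$
A=\tfrac1{m+1}\mathbf 1\mathbf 1^\top-I. \tag{3}
$$
The uniform vector has $Ay=0$, and $(Ay)_i=1/(m+1)$ whenever $y_i=0$. Theorem 4 thus applies with $a=1/(m+1)$ whenever $jk\le m$.

Since the hard trainer uses no data, the bounds apply to the total number of examples, however they are divided between training and validation. The hard constraints are also of an ordinary kind. With the matrix of Equation 3, each one requires that a multiclass classifier predict a given class at some minimum rate on a subgroup.

For a fixed tolerance and many constraints, the threshold is lower than $m+1$.

**Corollary 1.** *Fix $\epsilon\le1/3$. As $m\to\infty$, the least $k$ for which $n_k(m,d,\epsilon)$ is bounded in $d$ is $\Theta(\log m)$. If $16^k\le m+1$, then $n_k$ grows linearly in $d$.*

*Proof.* By Theorem 2, $k=T=O(\log m)$ suffices. If $16^k\le m+1$, let the rows of $A$ list all vectors in $\{\pm1\}^{4k}$ with zero sum, with repetitions if needed. The uniform vector has $Ay=0$, and any $2k$ columns are all positive in some row. Apply Theorem 4 with $j=2$ and $a=1$, and Proposition 1. ∎

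Our bounds are tight in $d$, but they leave a factor of $1/\epsilon$ undetermined in the terms that depend on $d$. This gap disappears for losses of variance $O(\epsilon)$, which include the hard instances, because Bernstein's inequality can then replace Hoeffding's in Appendix B. We do not know whether the additive term in Theorem 3 must be exponential in $m$. Finally, the lower bounds are worst-case over problems, and the linear one uses examples with $2^{\Theta(d)}$ features.

## A Attainable Targets

Consider the setting of Cotter et al. (2018). There are proxy losses $\tilde\ell_i\ge\ell_i$, with $\tilde\ell_0=\ell_0$ and expectations $\tilde L_i$. The trainer minimizes the training average of $\langle\lambda,\tilde\ell\rangle$ to within $\rho$, and training averages are uniformly within $G$ of $\tilde L$. With $E=\rho+2G$, every $\theta\in\Theta$ satisfies
$$
\langle\lambda,L(\theta_\lambda)\rangle\le\langle\lambda,\tilde L(\theta_\lambda)\rangle\le\langle\lambda,\tilde L(\theta)\rangle+E.
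$$
Let $\theta^*$ satisfy the proxy constraints, and let $\theta'$ satisfy them with a positive margin $\gamma\ge E$. Average the inequality with weight $E/\gamma$ on $\theta'$ and the remaining weight on $\theta^*$:
$$
\langle\lambda,L(\theta_\lambda)\rangle\le\lambda_0\big(L_0(\theta^*)+2E/\gamma\big)-(1-\lambda_0)E+E.
$$
Hence $b=L_0(\theta^*)+(1+2/\gamma)E$ is attainable, provided that it is at most one.

## B Shrinking

By Hoeffding's inequality and a union bound, a set $Q$ that is independent of the $n$ examples defining $\hat L$ is accurate with probability at least $1-\delta$ once
$$
n\ge2\tau^{-2}\ln\big(2(m+1)|Q|/\delta\big). \tag{4}
$$

**Lemma 1.** *Suppose that $Q$ is accurate, and that a mixture $\theta^\circ$ on $Q$ has $L(\theta^\circ)-be_0\le8\tau$. If $\theta^\circ$ is a $k$-mixture, or if $k\ge m+1$, then Select$(Q,k)$ is an $\epsilon$-solution.*

*Proof.* Accuracy extends to mixtures by linearity, so $\hat L(\theta^\circ)-be_0\le9\tau$. If $\theta^\circ$ is a $k$-mixture, it is a candidate for Select, and the output $\bar\theta$ has $\hat L(\bar\theta)-be_0\le9\tau$.

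The same holds if $k\ge m+1$. Without the limit on the support, Select is a linear program over a simplex with $m$ further inequalities, and it has an optimal vertex with at most $m+1$ nonzero weights (Cotter, Jiang and Sridharan, 2019).

In both cases, accuracy gives $L(\bar\theta)-be_0\le10\tau=\epsilon$. ∎

## C Proofs

We will use a classical lemma from the theory of market equilibrium (Gale, 1955).

**Lemma 2.** *If $g:\Lambda\to\mathbb R^{m+1}$ is continuous and $\langle\lambda,g(\lambda)\rangle\le\beta$ for all $\lambda$, then $g(\lambda)\le\beta$ for some $\lambda$.*

*Proof.* By Brouwer's theorem, some $\lambda$ equals the Euclidean projection of $\lambda+g(\lambda)$ onto $\Lambda$. Then $\langle\lambda'-\lambda,g(\lambda)\rangle\le0$ for every $\lambda'\in\Lambda$. Let $\lambda'$ range over the unit vectors. ∎

### C.1 Algorithm 1

Consider a run with $b'\in[b,b+\tau]$. The vectors $g^{(t)}$ lie in $[-2,2]^{m+1}$. The regret bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2), rescaled to this range, states that for every $i$,
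$$
\sum_{t=1}^T\Big(g_i^{(t)}-\langle\lambda^{(t)},g^{(t)}\rangle\Big)\le\sqrt{8T\ln(m+1)}.
$$
Each summand lies in $[-4,4]$. Since $x_t$ is independent of $\lambda^{(t)}$, Equation 2 shows that the summand's mean given the past is at least $(L(\theta^{(t)})-b'e_0)_i$.

Let $\theta^\circ$ be uniform over the $T$ iterates of this run. By the Azuma–Hoeffding inequality and a union bound over $i$, with probability at least $1-\delta/2$,
$$
L(\theta^\circ)-be_0\le\tau+\sqrt{\frac{8\ln(m+1)}T}+\sqrt{\frac{32\ln(2(m+1)/\delta)}T}\le8\tau.
$$
The shortlist has at most $T(1+2/\tau)$ members, and it is independent of the examples defining $\hat L$. By Equation 4, it is accurate with probability at least $1-\delta/2$. Lemma 1 now proves Theorem 2. ∎

### C.2 Algorithm 2

**Generalization:** For each $e$ and $U$, define an *ideal* bisection that never stops early. It sets $\mathrm{lo}=t$ if $\operatorname{dist}(L(\vartheta_t),U)\le2\tau$, and $\mathrm{hi}=t$ otherwise. Let $Q^*$ consist of the endpoints of all paths and all models visited by ideal bisections. This set does not depend on the sample.

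Each ideal bisection visits at most $d$ models. Each round of subdivision multiplies the number of simplices by $(m+1)!$, so the logarithm of the number of edges is $O(m^3\ln(1/\epsilon))$. Hence
$$
\ln|Q^*|\le\ln(d+2)+|\Gamma|\ln2+O(m^3\ln(1/\epsilon)).
$$
By Equation 4, $Q^*$ is accurate with probability at least $1-\delta$. Assume from now on that it is.

For $\vartheta_t\in Q^*$, an estimated distance of at most $\tau$ implies a true distance of at most $2\tau$. An estimated distance above $3\tau$ implies a true distance above $2\tau$. By induction, each actual bisection agrees with the ideal one until it stops. The shortlist is therefore contained in $Q^*$, and is accurate.

**Connectivity:** Fix an edge $e$. *Link* two members of $Q_e$ if their estimated loss vectors are within $4\tau$, and let $P$ be the connected component of $\vartheta_0$. We claim that $\vartheta_M\in P$.

Suppose not. Form $U$ by choosing, for each $\theta\in P$, a point of $\Gamma$ within $\tau$ of $\hat L(\theta)$. Then
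$$
\operatorname{dist}(\hat L(\theta),U)\le\tau\ \text{ on }P,
\qquad
\operatorname{dist}(\hat L(\theta),U)>3\tau\ \text{ on }Q_e\setminus P.
$$
The algorithm ran a bisection for this $U$, and every model that it visited is in $Q_e$. That bisection therefore did not stop early, and it maintained $\vartheta_{\mathrm{lo}}\in P$ and $\vartheta_{\mathrm{hi}}\notin P$. It ended with two adjacent models. Their true loss vectors are within $\tau$, so their estimates are within $3\tau$. They are therefore linked, a contradiction.

Take a chain of links from $\vartheta_0$ to $\vartheta_M$, and join the *true* loss vectors of its members by line segments. Each segment has length at most $6\tau$. For $e=[u,u']$, this gives a continuous curve $\gamma_{uu'}:[0,1]\to\mathbb R^{m+1}$ from $L(\theta_u)$ to $L(\theta_{u'})$. Every point of it is within $3\tau$ of $L(\theta)$ for some $\theta\in Q_e$.

**Optimality and Feasibility:** Each vertex of the triangulation is the barycenter of a face from the preceding round. Color it by the dimension of that face. Every $m$-simplex then has vertices $u_0,\dots,u_m$, with $u_i$ of color $i$. For $\lambda=\sum_iw_iu_i$ in this simplex, define
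$$
g(\lambda)=\sum_{\substack{i\text{ even}\\ i<m}}(w_i+w_{i+1})\,\gamma_{u_iu_{i+1}}\!\Big(\frac{w_{i+1}}{w_i+w_{i+1}}\Big)
+\mathbf 1\{m\text{ even}\}\,w_mL(\theta_{u_m}),
$$
where a term of weight zero is zero.

The curves are bounded, so $g$ is continuous on each simplex. If $w_{i+1}=0$, the $i$th term is $w_iL(\theta_{u_i})$, and symmetrically if $w_i=0$. Thus $g(\lambda)$ depends only on the vertices of positive weight. The definitions agree on shared faces, so $g$ is continuous on $\Lambda$.

The formula has $\lceil(m+1)/2\rceil\le k$ terms. Hence $g(\lambda)$ is within $3\tau$ of $L(\bar\theta_\lambda)$ for some $k$-mixture $\bar\theta_\lambda$ on the shortlist. Each component of this mixture is $\theta_{\lambda'}$ for some $\lambda'$ in the same simplex as $\lambda$. By Equation 2,
$$
\langle\lambda,L(\theta_{\lambda'})-be_0\rangle\le2\|\lambda-\lambda'\|_1\le2\tau.
$$
It follows that $\langle\lambda,g(\lambda)-be_0\rangle\le5\tau$ for all $\lambda$. Lemma 2 gives a $\lambda$ with $g(\lambda)-be_0\le5\tau$, and so $L(\bar\theta_\lambda)-be_0\le8\tau$. Lemma 1 now proves Theorem 3. ∎

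### C.3 A Single Model

Choose $r>0$ smaller than the distance between any two disjoint nonempty cells. Let $g(\lambda)$ be the average of the vectors $L(\theta)-be_0$, over models with nonempty cells, with weights proportional to $(r-\operatorname{dist}(\lambda,\operatorname{cell}(\theta)))_+$.

This function is continuous. Every model of positive weight is equal or adjacent to $\theta_\lambda$, so $g(\lambda)$ is within $\tau$ of $L(\theta_\lambda)-be_0$. Lemma 2 with $\beta=\tau$ gives a $\lambda$ with $L(\theta_\lambda)-be_0\le2\tau$. Equation 4 and Lemma 1, with $Q=\Theta$, complete the proof of Proposition 1. ∎

### C.4 Hiding the Interior of a Simplex

Call a point of a simplex *interior* if all of its coordinates are positive. A continuous self-map of a simplex that fixes the boundary must take an interior value. We construct maps for which such a value is hard to find when part of the map's description is missing.

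**Lemma 3.** *For $j\in\{1,2\}$ and $N\ge1$, there are a random string $\sigma$ of length $N$ and maps $\phi_x:\Delta^{j+1}\to\Delta^{j+1}$ with the following properties. Here $x$ ranges over the possible values of $\sigma$ with any set of symbols erased, including the empty set.*

1. *The map $\phi_\sigma$ fixes the boundary pointwise and is $K$-Lipschitz in the 1-norm, where $K=2^N$ if $j=1$, and $K=O(N)$ if $j=2$.*
2. *For each $\sigma$ and $y$, there is a set of at most two positions such that $\phi_x(y)=\phi_\sigma(y)$ for every erasure $x$ of $\sigma$ that retains those positions.*
3. *Suppose that an algorithm is told the symbols of $\sigma$ outside a fixed set of $R\ge12\nu$ positions, and then evaluates $\phi_\sigma$ at $\nu\ge1$ adaptively chosen points. It obtains an interior value with probability at most $1/10$.*

*Proof.* Let $\chi(t)=\min\{1,\max\{0,t\}\}$. In property 3 we may fix the algorithm's random choices.

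**The interval:** Identify $\Delta^2$ with $[0,1]$. Let $\sigma$ be a uniform $N$-bit string, read as a binary integer, and put
$$\phi_\sigma(t)=\chi(2^Nt-\sigma).$$
Property 1 is immediate.

To define $\phi_x(t)$, let $u=\min\{\lfloor2^Nt\rfloor,2^N-1\}$. Find the most significant retained position at which $u$ and $x$ differ, and return that bit of $u$. If there is no such position, return $2^Nt-u$. This agrees with $\phi_\sigma(t)$ if $u=\sigma$. Otherwise, it agrees whenever $x$ retains the most significant position at which $u$ and $\sigma$ differ. This proves property 2.

Until the algorithm obtains an interior value, every answer is $0$ or $1$. Over all such histories it queries fewer than $2^\nu$ points. Each point gives an interior value for at most one of the $2^R$ equally likely strings. The probability in property 3 is therefore at most $2^{\nu-R}<1/10$.

**The triangle:** Let $\sigma$ be a uniform injection from $[N]$ to $[N+1]$, and let $h$ be the value that it misses. Let $\omega:\mathbb R\to\partial\Delta^3$ circle the boundary at constant speed, with period one. On $[0,N]\times[0,N+1]$, define
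$$
\Psi(u,v)=\chi(h-v)+\sum_{i=1}^N\chi(i-u)\,\chi(\sigma_i-v).
$$
On the square $S=[0,N+1]^2$, define
$$
\Phi(u,v)=
\begin{cases}
\omega(\Psi(u,v)) & u\le N,\\
(N+1-u)\,\omega(\chi(h-v))+(u-N)\,\omega(0) & u\ge N.
\end{cases}
$$
The two cases agree at $u=N$.

The picture is that a wire enters each row from the left, and $\Phi$ makes a full turn across each wire. The wire in row $\sigma_i$ turns down at column $i$ and leaves the square. The wire in row $h$ has nowhere to turn, and ends in the last column. Wires may cross, because angles add. Erasing $\sigma_i$ makes its row look just like row $h$.

On each unit square, at most two terms of $\Psi$ are nonconstant, so $\Phi$ is $O(1)$-Lipschitz. Moreover,
$$
\Psi(0,v)=N+1-v,\qquad\Psi(u,0)=N+1-u\quad(u\le N),
$$
and $\Phi=\omega(0)$ on the rest of $\partial S$. The boundary values thus do not depend on $\sigma$. They make $N+1$ turns down the left side and $-N$ turns along the bottom.

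Let $\zeta$ circle $\partial S$ in this direction at constant speed, with period one. Then $\Phi(\zeta(t))=\omega(\psi(t))$ for a fixed $O(N)$-Lipschitz function $\psi$ with $\psi(t+1)=\psi(t)+1$.

Let $o$ and $o'$ be the centers of the triangle and the square. Write each point of the triangle as $y=o+r(\omega(t)-o)$ with $r\in[0,1]$, and set
$$
\phi_\sigma(y)=
\begin{cases}
\Phi\big(o'+2r(\zeta(t)-o')\big) & r\le1/2,\\
\omega\big((2-2r)\psi(t)+(2r-1)t\big) & r\ge1/2.
\end{cases}
$$
Both expressions are periodic in $t$, and they agree at $r=1/2$. The second equals $y$ at $r=1$. Each piece is $O(N)$-Lipschitz, which proves property 1.

The second piece does not depend on $\sigma$ and is never interior, so it remains to examine $\Phi(u,v)$. Put $i=\max\{1,\lceil u\rceil\}$ and $l=\max\{1,\lceil v\rceil\}$. All factors in $\Psi$ other than $\chi(i-u)$ and $\chi(l-v)$ are $0$ or $1$, and $\omega$ ignores integers. Hence $\Phi(u,v)$ is determined by two questions:

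- What is $\sigma_i$? (This is asked only if $i\le N$.)
- Which position, if any, holds the value $l$?

The result can be interior only if the second answer is "none," that is, only if $l=h$.

Define $\phi_x$ by answering these questions from the retained symbols, replying "none" if $l$ is not among them. If the first question concerns an erased symbol, set $\phi_x(y)=y$. Both answers are correct if the positions $i$ and $\sigma^{-1}(l)$, where they exist, are retained. This proves property 2.

For property 3, give the algorithm both answers at every evaluation. Until it hears "none," each answer reveals at most one more symbol, and $h$ remains uniform over at least $R+1-2\nu$ unused values. It therefore hears "none" with probability at most $\nu/(R+1-2\nu)\le1/10$. ∎

### C.5 The Lower Bounds

The hypotheses of Theorem 4 imply that $s>jk$. Set
$$
\alpha=\frac a{60},\qquad p=\frac{3\epsilon}a\le1,\qquad q=\binom s{j+1},\qquad\kappa=\frac\alpha{4q},
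$$
and note that $2p\alpha=\tau$. Take $\sigma$, $\phi_x$ and $K$ from Lemma 3, with $N$ to be chosen at the end.

**Rounding a best response:** Let $\mu(\lambda)=\min_l(A^\top\lambda)_l$. This function is 1-Lipschitz in the 1-norm. It is nonpositive, because $Ay\le0$ for some $y\in\Delta^s$. Define $y(\lambda)\in\Delta^s$ by
$$
y_l(\lambda)\propto\big(\alpha+\mu(\lambda)-(A^\top\lambda)_l\big)_+ .
$$
Each unnormalized weight is 2-Lipschitz and their sum is at least $\alpha$, so $y(\cdot)$ is $(4s/\alpha)$-Lipschitz.

Starting from $y(\lambda)$, visit the $q$ sets of $j+1$ coordinates in a fixed order. At each visit, replace the current subvector $w$ by $\|w\|_1\,\phi_x(w/\|w\|_1)$, leaving it unchanged if $w=0$. Call the result $Y_x(\lambda)\in\Delta^s$.

When $x=\sigma$, each visit is a $(2K+1)$-Lipschitz map. It also keeps zero coordinates at zero, because $\phi_\sigma$ fixes the boundary. This has three consequences:

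- (a) $Y_\sigma$ is $H$-Lipschitz, where $H=(4s/\alpha)(2K+1)^q$.
- (b) $\langle\lambda,AY_\sigma(\lambda)\rangle\le\mu(\lambda)+\alpha$, because the support never grows.
- (c) If no evaluation of $\phi_\sigma$ gives an interior value, then every set of $j+1$ coordinates contains a zero, so $Y_\sigma(\lambda)$ has at most $j$ nonzero coordinates.

**The problem:** Let $r=\alpha/H\le\alpha$. Let $\Theta\subset\Lambda$ be an $r$-net in the 1-norm, with $|\Theta|\le(3/r)^{m+1}$. The trainer returns a nearest point of $\Theta$. An example is either blank, with all losses zero, or a partly erased string $x$, with
$$
\ell(x;\theta)=\tfrac12\big(AY_x(\theta)-3\alpha\mathbf 1\big).
$$
None of this depends on $\sigma$.

Under $\mathcal D_\sigma$, an example is blank with probability $1-p$. Otherwise it is $\sigma$ with each symbol erased independently with probability $\kappa$. Let $\bar Y(\theta)$ be the mean of $Y_x(\theta)$ over non-blank examples.

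By property 2 and induction over the visits, $Y_x(\theta)=Y_\sigma(\theta)$ whenever $x$ retains a certain set of at most $2q$ positions. Hence
$$
L(\theta)=\tfrac p2\big(A\bar Y(\theta)-3\alpha\mathbf 1\big),
\qquad
\|\bar Y(\theta)-Y_\sigma(\theta)\|_1\le4q\kappa=\alpha. \tag{5}
$$

**The assumptions hold:** For $\theta=\theta_\lambda$, we have $\|\theta-\lambda\|_1\le\alpha$. By (b) and Equation 5,
$$
\langle\lambda,A\bar Y(\theta)\rangle\le\langle\theta,AY_\sigma(\theta)\rangle+2\alpha\le\mu(\theta)+3\alpha.
$$
Since $\mu\le0$, the target $b=0$ is attainable.

The right side is also at most $\mu(\lambda)+4\alpha$, while every model $\theta'$ has $\langle\lambda,A\bar Y(\theta')\rangle\ge\mu(\lambda)$. The trainer therefore minimizes the test Lagrangian to within $2p\alpha=\tau$.

Adjacent models are within $2r$ of each other. By (a) and Equation 5, their loss vectors differ by at most $\frac p2(2\alpha+2\alpha)=\tau$. So the trainer has no jumps.

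**A solution reveals an interior value:** Suppose that $Y_\sigma(\theta)$ has at most $j$ nonzero coordinates for each component $\theta$ of a $k$-mixture $\bar\theta$. The corresponding average of these vectors has at most $jk$ nonzero coordinates. By the hypothesis on $A$ and Equation 5,
$$
\max_{0\le i\le m}L_i(\bar\theta)\ge\tfrac p2(a-4\alpha)=1.4\,\epsilon,
$$
so $\bar\theta$ is not an $\epsilon$-solution. By (c), computing $Y_\sigma$ on the components of any $\epsilon$-solution therefore produces an interior value of $\phi_\sigma$, within $kq$ evaluations.

**Small samples do not suffice:** Draw $\sigma$ at random, and give a procedure $n$ examples from $\mathcal D_\sigma$, where
$$
n\le\frac{\ln\big(N/(40kq)\big)}{10\,p\ln(1/\kappa)}. \tag{6}
$$
By Markov's inequality, with probability at least $0.9$ there are at most $10pn$ non-blank examples. Given any such count, the number $R$ of positions that no example reveals is binomial, with mean at least $N\kappa^{10pn}\ge40kq$. By Chebyshev's inequality, $R\ge20kq$ with conditional probability at least $0.9$.

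The pattern of blanks and erasures is independent of $\sigma$. Given this pattern, the sample is determined by the symbols outside those $R$ positions. Running the procedure and then computing $Y_\sigma$ on its output is thus an algorithm of the kind in property 3, with $\nu=kq$.

The procedure therefore returns an $\epsilon$-solution with probability at most $0.1+0.1+0.1$, on average over $\sigma$, and hence for some fixed $\sigma$. So $n_k$ exceeds the right side of Equation 6, provided that $|\Theta|\le2^d$.

**Choosing $N$:** We have
$$
\log_2|\Theta|\le(m+1)\big(\log_2(12s/\alpha^2)+q\log_2(2K+1)\big).
$$
Take the largest $N$ for which the right side is at most $d$. For large $d$, this gives $N=\Omega(d)$ when $j=1$, and $\ln N=\Omega(d)$ when $j=2$. The implied constants, and also $q$ and $\kappa$, depend only on $m$, $s$ and $a$, and $k<s$. Substituting into Equation 6 with $p=3\epsilon/a$ proves Theorem 4. ∎
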